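\documentclass[a4paper,11pt]{article}
\usepackage[textwidth=151mm,hcentering,vmargin={24mm,32mm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{maintheorem}{Theorem}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\GNNR}{\mathrm{GNN}[\R]}
\newcommand{\AGG}{\mathrm{AGG}}
\newcommand{\COM}{\mathrm{COM}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\pt}{\mathrm{pt}}
\newcommand{\ms}[1]{\{\!\{\,#1\,\}\!\}}
\newcommand{\is}{\mathrel{{:}{-}}}

\title{Graph neural networks and MSO: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
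We give a short, self-contained proof of a theorem of Ahvonen, Heiman,
Kuusisto and Lutz: a node property definable in monadic second-order logic is
expressible by a recurrent graph neural network over the reals exactly when it
is definable in the graded modal substitution calculus. The proof needs no
translation of MSO into automata, and its only combinatorial step is the
pigeonhole principle. It applies unchanged to finite and to infinite models.
\end{abstract}

\section{Introduction}

A recurrent graph neural network over the reals, or $\GNNR$, stores a real
vector at each node of a graph and repeatedly recomputes it from the vectors of
the node and its successors. The update functions are arbitrary, so these
networks express even undecidable properties. Ahvonen, Heiman, Kuusisto and
Lutz \cite[Theorem~4.1]{AHKL} showed that, among the properties definable in
monadic second-order logic (MSO), they nevertheless express only those
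definable by a finite program of the graded modal substitution calculus
(GMSC). See \cite{survey} for a survey of the area.

We know of two proofs of this theorem. The one in \cite{AHKL} rests on the
translation of MSO into parity tree automata. The one by Ahvonen, Heiman and
Kuusisto \cite{AHK} translates MSO into distributed automata that accept and
reject by reaching a fixed point, makes these automata non-deterministic, and
determinizes them again under another acceptance condition. Thus both first
obtain a machine that evaluates MSO on trees.

In this paper we show that this step can be omitted. All we need to know about
MSO is how the type of a model depends on the types of its parts when the parts
are joined under \emph{one} new node. The parts may be arbitrary models, and
their types are never computed. As a result there are no parity conditions and
no convergence arguments, and there is no passage between graphs and trees. The
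GMSC-program is written down directly, and the proof relies on no cited result.

The ingredients have the following sources. The plan of accepting as soon as
all extensions of a finite prefix have the property, and of detecting this by
propagating sets of possible values, is that of \cite{AHKL,AHK}. The bound in
our Lemma~\ref{lem:power} appears in the proof of \cite[Lemma~3.4]{AHK}. Our
Lemma~\ref{lem:types} is an instance of the composition method of Feferman and
Vaught \cite{FV} and Shelah \cite{Shelah}. Elberfeld, Grohe and Tantau
\cite{EGT} prove a more general composition theorem with counting thresholds,
and Blumensath and Wolf \cite{BW} apply composition to bisimulation-invariant
MSO over finite models. Preserving finiteness by unravelling to a finite depth
and then attaching copies of the original model is a familiar device, used for
example by Otto \cite{Otto}. Our contribution is the observation that, once
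extensions may end in arbitrary models, these elementary facts already prove
the theorem.

\section{Preliminaries}

Let $\Pi$ be a finite set of proposition symbols. A \textbf{model} over $\Pi$
is a triple $M=(W,R,V)$ with $R\subseteq W\times W$ and
$V\colon W\to\cP(\Pi)$. We call $V(w)$ the \textbf{label} of the node $w$ and
write $R(w)=\{v\mid (w,v)\in R\}$ for its set of \textbf{successors}. A
\textbf{pointed model} is a pair $N=(M,w)$ with $w\in W$, and $w$ is its
\textbf{point}. A \textbf{property} is a class of pointed models.

The models of \cite{AHKL} are finite, while \cite{AHK} also admits infinite
ones. To cover every reading, we let ``model'' mean one of the following
throughout: finite model, finitely branching model, or arbitrary model.
Definability always refers to the chosen class.

A \textbf{multiset} $K$ over a set $Q$ gives each $q\in Q$ a multiplicity
$K(q)$. Multiplicities may be infinite cardinals, although only finite
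multisets matter under the first two readings. We write $\cM(Q)$ for the
multisets over $Q$ and use double braces to list them. The
\textbf{$k$-truncation} of $K$ is given by $K_{|k}(q)=\min\{k,K(q)\}$. For an
integer $k\geq1$, a function $\delta$ on $\cM(Q)$ is \textbf{$k$-bounded} if
$\delta(K)$ depends only on $K_{|k}$. It is then $k'$-bounded for all
$k'\geq k$. It is \textbf{bounded} if it is $k$-bounded for some $k$.

\subsection{Graph neural networks over reals}

A $\GNNR$ of dimension $d$ consists of a set $F\subseteq\R^d$ and arbitrary
functions $\pi\colon\cP(\Pi)\to\R^d$, $\AGG\colon\cM(\R^d)\to\R^d$ and
$\COM\colon\R^d\times\R^d\to\R^d$. The \textbf{feature vector} $x^t_w$ of a
node $w$ in round $t\in\N$ is given by
\[
  x_w^0=\pi(V(w)),\qquad
  x_w^{t+1}=\COM\bigl(x_w^t,\AGG(\ms{x_v^t\mid v\in R(w)})\bigr).
\]
The network \textbf{accepts} $(M,w)$ if $x_w^t\in F$ for some $t$, and it
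\textbf{expresses} the class of pointed models that it accepts.

\subsection{Logics}

Formulae of \textbf{graded modal logic} (GML) are built from $\top$ and the
symbols of $\Pi$ by Boolean connectives and diamonds $\Diamond_{\geq k}$ with
$k\in\N$. The formula $\Diamond_{\geq k}\psi$ holds at a node if $\psi$ holds
at $k$ or more of its successors. The \textbf{depth} of a formula is the
nesting depth of its diamonds.

A \textbf{GMSC-program} has finitely many variables, some of which are
\textbf{appointed}. Each variable $X$ has two rules, $X(0)\is\varphi_X$ and
$X\is\psi_X$. Here $\varphi_X$ is a GML-formula, and $\psi_X$ is a GML-formula
that may also use the variables as atoms. Let $X^0$ be $\varphi_X$, and let
$X^{t+1}$ be $\psi_X$ with every variable $Y$ replaced by $Y^t$. The program
\textbf{accepts} $(M,w)$ if the GML-formula $X^t$ holds at $w$ for some
appointed $X$ and some $t$. It \textbf{defines} the class of pointed models
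that it accepts.

\textbf{MSO} is first-order logic over $R$, equality and the unary predicates
in $\Pi$, extended with quantifiers over sets of nodes. A formula $\varphi(x)$
\textbf{defines} the property $\{(M,w)\mid M\models\varphi(w)\}$.

\section{A short proof of Theorem 4.1 in
\texorpdfstring{\cite{AHKL}}{[2]}}

The result to be proved is the following.

\begin{maintheorem}
An MSO-definable property is expressible by a $\GNNR$ if and only if it is
definable in GMSC.
\end{maintheorem}

We use a single operation on models. Given a label $a\subseteq\Pi$ and pointed
models $N_i$ for $i\in I$, the \textbf{join} $a\langle N_i\rangle_{i\in I}$
consists of disjoint copies of the $N_i$ and one new node. The new node is the
point of the join, has label $a$, and has an edge to the point of each $N_i$.
The set $I$ may be empty, and it is finite unless infinite branching is
allowed. Hence joins stay within the chosen class of models.

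For a node $w$ of a model $M=(W,R,V)$, we define the class $\cE_t(w)$ of
\textbf{$t$-extensions} of $w$. We let $\cE_0(w)$ be the class of \emph{all}
pointed models, and we put
\begin{equation}\label{eq:ext}
  \cE_{t+1}(w)=\bigl\{\,V(w)\langle N_v\rangle_{v\in R(w)}\bigm|
  N_v\in\cE_t(v)\text{ for all }v\in R(w)\,\bigr\}.
\end{equation}
In other words, a $t$-extension unravels $M$ from $w$ for $t$ steps and
replaces each node at distance $t$ by an arbitrary pointed model.

\begin{proposition}\label{prop:ext}
Let $P$ be expressed by a $\GNNR$. Then $(M,w)\in P$ if and only if
$\cE_t(w)\subseteq P$ for some $t\in\N$.
\end{proposition}

\begin{proof}
For $s\in\N\cup\{\infty\}$, say that a pointed model \emph{$s$-matches} a node
$v$ of $M$ if its point has the feature vector $x_v^r$ in every round $r<s$.

If $N_v$ $s$-matches $v$ for each $v\in R(w)$, then
$V(w)\langle N_v\rangle_{v\in R(w)}$ $(s+1)$-matches $w$, where
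$\infty+1=\infty$. Indeed, no edge leaves the copy of $N_v$, so the network
runs in this copy as it does in $N_v$. The new node therefore starts with the
same vector as $w$, and in every round $r<s$ its successors carry the same
multiset of vectors as those of $w$. By induction on $t$ we obtain, for all
nodes $w$:
\begin{itemize}
\item[(a)] every member of $\cE_t(w)$ $t$-matches $w$ (for $t=0$ this is
vacuous);
\item[(b)] some member of $\cE_t(w)$ $\infty$-matches $w$ (for $t=0$ take
$(M,w)$ itself).
\end{itemize}
If $x_w^r\in F$, then $\cE_{r+1}(w)\subseteq P$ by (a). If
$\cE_t(w)\subseteq P$, then the model given by (b) is accepted, and hence so is
$(M,w)$.
\end{proof}

This reduces the difficult direction of the theorem to the following main
lemma, which no longer mentions networks.

\begin{lemma}\label{lem:main}
For each MSO-definable property $P$ there is a GMSC-program that accepts
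$(M,w)$ if and only if $\cE_t(w)\subseteq P$ for some $t\in\N$.
\end{lemma}

\subsection{The strategy}

We sort the pointed models into finitely many types. The type of a model will
determine whether it lies in $P$, and the type of a join will be a bounded
function of the types of its parts. In round $t$, the program stores at $w$ the
\emph{set} of types of the $t$-extensions of $w$. We thus pass from values to
sets of values on two occasions: at each quantifier when defining types, and
once more in the program. One lemma shows that boundedness survives both.

It matters that extensions end in arbitrary models. Finite trees would not
suffice in Proposition~\ref{prop:ext}: the property that the walks from the
point have bounded length is expressible by a $\GNNR$ and holds in all finite
trees, but it fails on a cycle. Infinite trees, in turn, would take us out of
the class of finite models.

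\subsection{An auxiliary result}

Let $Q$ be a finite non-empty set and let $K\in\cM(\cP(Q))$. A
\textbf{selection} from $K$ is a multiset over $Q$ obtained by picking one
element from each member of $K$, independently for repeated members. For
$\delta\colon\cM(Q)\to Q$, define $\widehat\delta\colon\cM(\cP(Q))\to\cP(Q)$ by
\[
  \widehat\delta(K)=\{\,\delta(C)\mid C\text{ is a selection from }K\,\}.
\]

\begin{lemma}\label{lem:power}
If $\delta$ is $k$-bounded, then $\widehat\delta$ is $k|Q|$-bounded.
\end{lemma}

\begin{proof}
Let $n=k|Q|$ and suppose that $K_{|n}=K'_{|n}$. By symmetry it suffices to turn
each selection $C$ from $K$ into a selection from $K'$ with the same
$k$-truncation. Write $C=\sum_{S\subseteq Q}C_S$, where $C_S$ consists of the
elements picked from the copies of $S$. The $k$-truncation of a sum depends
only on the $k$-truncations of the summands, so we may treat each $S$
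separately.

If $K(S)=K'(S)$, pick $C_S$ again. Otherwise $K(S)\geq n$ and $K'(S)\geq n$. By
the pigeonhole principle, some $q\in S$ occurs at least $k$ times in $C_S$. The
multiset $(C_S)_{|k}$ has at most $n$ members, so we can pick them from
distinct copies of $S$ in $K'$. From all remaining copies we pick $q$, which
leaves the $k$-truncation equal to $(C_S)_{|k}$.
\end{proof}

\subsection{Expressing MSO with types}

\begin{lemma}\label{lem:types}
Let $P$ be an MSO-definable property over $\Pi$. There are a finite set $Q$, a
map $\tp$ from pointed models to $Q$, and bounded functions
$\delta_a\colon\cM(Q)\to Q$ for $a\subseteq\Pi$, such that $\tp(N)$ determines
whether $N\in P$, and every join satisfies
\begin{equation}\label{eq:join}
  \tp\bigl(a\langle N_i\rangle_{i\in I}\bigr)
  =\delta_a\bigl(\ms{\tp(N_i)\mid i\in I}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We first remove first-order variables in the usual way. For set variables or
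proposition symbols $Y$ and $Z$, we use the atoms $Y\subseteq Z$, $R(Y,Z)$
(``some edge leads from $Y$ to $Z$'') and $\pt(Y)$ (``$Y$ contains the
point''). Singletons are definable from $\subseteq$, as the minimal sets other
than the least one. So first-order variables can be replaced by set variables
ranging over singletons, and the free variable $x$ by the singleton that
satisfies $\pt$. Thus $P$ is defined by a sentence $\varphi$ built from these
atoms, which we take in prenex form with distinct quantified variables. We
regard free set variables as proposition symbols and use induction on the
number of quantifiers, for all $\Pi$ at once.

\emph{No quantifiers.} Let $\tp(N)=(b,L,D)$, where $b$ is the label of the
point, $L$ is the set of labels of nodes, and $D$ is the set of pairs
$(V(u),V(v))$ with $(u,v)\in R$. There are finitely many such triples. The
three components determine the atoms $\pt(Y)$, $Y\subseteq Z$ and $R(Y,Z)$
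respectively, and hence the truth of $\varphi$. If $\tp(N_i)=(b_i,L_i,D_i)$,
then
\[
  \tp\bigl(a\langle N_i\rangle_{i\in I}\bigr)=
  \Bigl(a,\ \{a\}\cup\bigcup_{i\in I}L_i,\
  \bigcup_{i\in I}\bigl(D_i\cup\{(a,b_i)\}\bigr)\Bigr).
\]
The right-hand side ignores repetitions, so it defines a $1$-bounded function
$\delta_a$.

\emph{One more quantifier.} Let $\varphi$ be $\exists Y\psi$ or
$\forall Y\psi$, and take $Q$, $\tp$ and the functions $\delta_a$ for $\psi$
over $\Pi\cup\{Y\}$. Write $N[U]$ for $N$ with $Y$ interpreted as $U$. Put
$Q'=\cP(Q)$ and
\[
  \tp'(N)=\{\,\tp(N[U])\mid U\text{ is a set of nodes of }N\,\}.
\]
This set determines whether some $N[U]$ satisfies $\psi$ and whether all do, so
it determines the truth of $\varphi$. Choosing a set of nodes of a join amounts
to deciding whether to include the new node and, independently, choosing a set
of nodes in each part. Hence \eqref{eq:join} for $\tp$ gives
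\[
  \tp'\bigl(a\langle N_i\rangle_{i\in I}\bigr)
  =\widehat\delta_a(K)\cup\widehat\delta_{a\cup\{Y\}}(K),
  \qquad\text{where }K=\ms{\tp'(N_i)\mid i\in I}.
\]
We take the right-hand side as $\delta'_a(K)$. It is bounded by
Lemma~\ref{lem:power}.
\end{proof}

We can now write down the program promised in the main lemma.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Take $Q$, $\tp$ and the functions $\delta_a$ from Lemma~\ref{lem:types}. Let
$Q_0$ be the set of types of all pointed models and $Q_P$ the set of types of
members of $P$. For a node $w$ of a model, put
$S_t(w)=\{\,\tp(N)\mid N\in\cE_t(w)\,\}$. Since types determine membership in
$P$, we have
\begin{equation}\label{eq:accept}
  \cE_t(w)\subseteq P\iff S_t(w)\subseteq Q_P.
\end{equation}
By \eqref{eq:ext} and \eqref{eq:join},
\begin{equation}\label{eq:rec}
  S_0(w)=Q_0,\qquad
  S_{t+1}(w)=\widehat\delta_{V(w)}\bigl(\ms{S_t(v)\mid v\in R(w)}\bigr).
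\end{equation}
By Lemma~\ref{lem:power}, there is an $n$ such that every $\widehat\delta_a$ is
$n$-bounded.

The program spells out \eqref{eq:rec}. It has a variable $X_S$ for each
$S\subseteq Q$, appointed when $S\subseteq Q_P$. For each of the finitely many
pairs $(a,K)$ where $a\subseteq\Pi$ and $K\in\cM(\cP(Q))$ has all
multiplicities at most $n$, let
\[
  \theta_{a,K}=\bigwedge_{p\in a}p\ \land
  \bigwedge_{p\in\Pi\setminus a}\neg p\ \land
  \bigwedge_{T\subseteq Q}\Diamond_{\geq K(T)}X_T\ \land
  \bigwedge_{\substack{T\subseteq Q\\ K(T)<n}}\neg\Diamond_{\geq K(T)+1}X_T.
\]
The rules are
\[
  X_S(0)\is
  \begin{cases}\top&\text{if }S=Q_0,\\ \neg\top&\text{otherwise,}\end{cases}
  \qquad\qquad
  X_S\is\bigvee_{(a,K)\,:\ \widehat\delta_a(K)=S}\theta_{a,K},
\]
where an empty disjunction is $\neg\top$.

We claim that $X_S^t$ holds at $w$ exactly when $S=S_t(w)$. For $t=0$ this is
the first rule. Assume the claim for $t$, and read each $X_T$ as $X_T^t$. Then
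$\theta_{a,K}$ holds at $w$ exactly when $a=V(w)$ and $K$ is the $n$-truncation
of $\ms{S_t(v)\mid v\in R(w)}$. The claim for $t+1$ follows from \eqref{eq:rec}
and $n$-boundedness. By the claim and \eqref{eq:accept}, the program accepts
$(M,w)$ if and only if $\cE_t(w)\subseteq P$ for some $t$.
\end{proof}

We restate the theorem and complete its proof.

\begin{maintheorem}
An MSO-definable property is expressible by a $\GNNR$ if and only if it is
definable in GMSC.
\end{maintheorem}

\begin{proof}
If $P$ is MSO-definable and expressed by a $\GNNR$, then the program of
Lemma~\ref{lem:main} defines $P$ by Proposition~\ref{prop:ext}.

The converse holds without MSO. As in \cite{AHKL}, we let each node compute a
description of its neighbourhood. There are countably many GML-formulae, so we
may identify sets of formulae with distinct reals. We define a $\GNNR$ of
dimension $1$ as follows, with arbitrary values in the cases not listed.
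\begin{itemize}
\item $\pi(a)$ is the set of formulae of depth $0$ that are true under the
label $a$.
\item $\AGG(K)$ is the set of formulae $\Diamond_{\geq k}\psi$ such that $\psi$
belongs to at least $k$ members of $K$, counted with multiplicity.
\item Let $t$ be the largest depth of a formula in $x$. View each formula as a
Boolean combination of proposition symbols and formulae
$\Diamond_{\geq k}\psi$. Count the former as true exactly when they are in $x$,
and the latter exactly when they are in $y$. Then $\COM(x,y)$ is the set of
formulae of depth at most $t+1$ that evaluate to true.
\end{itemize}
By induction, $x_w^t$ is the set of formulae of depth at most $t$ that hold at
$w$; note that this set contains a tautology of depth exactly $t$. Given a
program, let $F$ consist of the sets that contain $X^s$ for some appointed $X$
and some $s\in\N$. The network and the program then accept the same pointed
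models.
\end{proof}

We end with two remarks on acceptance conditions. First,
$\cE_{t+1}(w)\subseteq\cE_t(w)$ by induction on $t$, so the sets $S_t(w)$ only
shrink. Thus \eqref{eq:rec} describes a bounded finite message passing
automaton that is forgetful and quasi-acyclic in the sense of \cite{AHK}, and
it accepts the same pointed models if we require an accepting \emph{fixed
point}. Second, suppose that an MSO-definable $P$ is expressed by a network
whose acceptance depends only on a fixed round $r$. Then (a) and (b) in the
proof of Proposition~\ref{prop:ext} show that $(M,w)\in P$ exactly when
$\cE_{r+1}(w)\subseteq P$. So $P$ is defined by the GML-formula
$\bigvee_{S\subseteq Q_P}X_S^{r+1}$, which recovers the corresponding result
of \cite{AHKL} for constant-iteration networks.

\section{Conclusion}

We have derived the agreement of $\GNNR$s and GMSC on MSO-definable properties
from two facts. A network accepts a node exactly when, for some $t$, it accepts
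all $t$-extensions of the node. The set of MSO-types of these extensions obeys
a bounded local recursion. Since the argument only ever joins models under a
new node, it proves the theorem for finite, finitely branching and arbitrary
models at the same time.

\end{document}
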